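# On Solution Functions of Optimization: When a Deep Network Is a Single Program

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much depth adds to the exact expressive power of convex optimization layers. There are four results. *(1)* Convex quadratic programming (QP) is a single linear program (LP): an LP of polynomial size, whose coefficients are $0$, $\pm1$ and signed entries of the QP data, returns an exact optimal solution for all real data. *(2)* A network of LP and QP layers of any depth is one such LP, for all inputs and weights at once, if hidden values enter later layers only through right-hand sides and linear costs. *(3)* If hidden values enter matrices at most $\Delta-1$ times along any path, a network of size $s$ is one LP of size $s^{O(1)}(Cs/\Delta)^\Delta$, and size $(cs/\Delta)^\Delta$ can be necessary. *(4)* This cost is special to polyhedra. Over every non-polyhedral tame cone, a network whose layers satisfy strong duality is a single layer of size $O(s^2)$. No bound depends on a condition number, a bit length or an accuracy.

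## 1 Introduction

A *solution function* sends the data of an optimization problem to its minimizer:

$$\pi(x,\theta)=\underset{z\in R(x,\theta)}{\arg\min}\ g(z;x,\theta), \tag{1}$$

where $x$ is an input and $\theta$ is a vector of weights. Jin et al. (2023) studied these maps as a function class and stacked them into networks. They showed that LP layers can divide, multiply and switch exactly, and they used depth to reproduce Taylor polynomials. Their constructions leave two questions open:

1. What can a deep network express that one layer of comparable size cannot?
2. Does the kind of layer matter? In particular, is a QP layer more expressive than an LP layer?

The obvious ways to merge layers do not answer them. Listing the affine pieces of a solution function can give a program of exponential size, which must be rebuilt whenever $\theta$ changes. Adding the objectives with rapidly decreasing weights is not exact for quadratic layers.

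A deep LP/QP network seems to have three advantages over one LP. It can branch on earlier results, it can minimize curved objectives, and it can multiply hidden values. We show that the first two are worth only a polynomial factor, and we determine the worth of the third.

### 1.1 Why should a network be one program?

**Optimization as a layer.** QP and cone layers are trained end to end (Amos and Kolter 2017; Agrawal et al. 2019), so a comparison of architectures should hold for all weights simultaneously. Our single program contains the original weights as coefficients. It has the same hypothesis class, training loss and covering numbers as the network it replaces.

**Model-predictive control.** A linear controller with quadratic cost and polyhedral constraints can have exponentially many regions. We obtain an LP for the same control law, of size polynomial in the horizon and the dimensions, that is valid for every plant.

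**Complementarity.** Mangasarian (1976) identified special linear complementarity problems that one LP can solve. With polynomially many extra variables, we obtain all monotone ones.

### 1.2 Contributions

- Any sequence of adaptively chosen LPs in the same real parameters can be compiled into one LP at linear cost (Theorem 1).
- Every convex QP is one LP of polynomial size, written down by copying the data of the QP (Theorem 2).
- The cost of flattening an LP/QP network is governed by its *multiplicative depth*. We give upper and lower bounds of matching form (Theorems 3 and 4).
- Among tame cones, depth gives superpolynomial savings exactly when the cone is polyhedral (Theorem 5).

### 1.3 Related work

**Inverse optimality.** Every continuous piecewise affine function is a linear image of an LP solution function, with size depending on its pieces (Hempel et al. 2015). Hertrich and Loho (2024) write a piecewise linear neural network as a difference of two small LPs. The preprint arXiv:2612.21167 does so for support functions of rational polytopes with efficient optimization. These works keep the input out of the constraint matrix, which we do not. They treat one continuous piecewise linear function at a time. Our functions of $(x,\theta)$ are piecewise rational and may be discontinuous.

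**LP versus QP.** De Loera et al. (2018) reduce LP to the minimum-norm point problem in strongly polynomial time. Granot and Skorin-Kapov (1990) and Cui et al. (2026) extend Tardos's theorem to classes of QPs. A strongly polynomial LP algorithm is announced in arXiv:2612.15390. We do not use it.

**Programs that simulate circuits.** LPs simulate Boolean circuits on Boolean inputs (Dobkin et al. 1979; Valiant 1982). Semidefinite programs simulate arithmetic circuits (Tarasov and Vyalyi 2008). Replacing a large constant by a free scale variable is an idea of Freund et al. (1985). A chain of certificates inside one conic program appears in Ramana (1997).

**Algorithmic ingredients.** The proof of Theorem 2 borrows the max central path (Allamigeon et al. 2022), trapped coordinates (Dadush et al. 2024; Natura 2026), the minor cycles of Wolfe (1976), and look-ahead steps (Dadush et al. 2023). Lemma 1 is a multiplicative analogue of a lemma of Goemans (see Radzik 1992). Encoding numbers by linear systems follows Valiant (1979).

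## 2 Preliminaries

### 2.1 Networks of solution functions

The *parameters* $p\in\mathbb R^N$ are the inputs, the weights and any fixed real constants. A *node* is a program

$$\min_z\ \tfrac12z^\top Qz+c^\top z\quad\text{s.t.}\quad Az\ge b, \tag{2}$$

with some coordinates of $z$ designated as outputs. A *network* is a sequence of nodes in which every entry of $Q,A,b,c$ is a sum of *terms* $\pm\alpha y$. Here $\alpha$ is $1$ or a parameter, and $y$ is $1$, a parameter or an output of an earlier node. This includes trainable affine maps between nodes.

The value of the network is the output of its last node. Its *domain* consists of those $p$ for which, at every node, $Q$ is symmetric positive semidefinite, an optimum exists, and all optima have the same outputs. Its *size* $s$ is the total number of variables, constraints and terms.

There is an edge from one node to another if the second uses an output of the first. The edge is *multiplicative* if such an output occurs in $Q$ or $A$. The *level* of a node is one plus the largest number of multiplicative edges on a path ending there. The *multiplicative depth* $\Delta$ is the largest level. A ReLU network of any depth has $\Delta=1$.

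### 2.2 Plain linear programs

An LP is *plain* if each coefficient is $0$, $\pm1$ or $\pm p_k$. It *computes* $f$ if, at every $p$ in the domain of $f$, it is feasible and all feasible points have outputs $f(p)$. Its objective can therefore be zero. Its auxiliary coordinates need not be unique. Plain LPs obey the disciplined parametrized programming rules of Agrawal et al. (2019).

## 3 Branching through the lens of extreme rays

A *switched system* is a system $Aw\ge b$ whose entries are sums of terms $\pm\sigma\alpha$, where $\sigma$ is a bit and $\alpha$ is $1$ or a parameter.

An *LP circuit* is an acyclic circuit whose gates are the constant $1$, NOT, AND and *tests*. A test is a switched system whose bits come from earlier gates, and it outputs $1$ exactly when it is feasible at $p$. The circuit ends with one more switched system. It computes $f$ if this last system is feasible and forces its output coordinates to equal $f(p)$. The size of the circuit counts all gates, rows, variables and terms.

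**Theorem 1.** *A function computed by an LP circuit of size $T$ is computed by a plain LP of size $O(T)$.*

The idea is to store a bit as an extreme ray of $\mathbb R_+^2$. For example, consider

$$g^0,g^1,v\ge0,\qquad pg^1\ge0,\qquad g^0=-pv.$$

If $p\ge0$, then $g^0=0$ and $g^1$ is arbitrary. If $p<0$, the roles are exchanged. The free coordinate can be as large as later constraints require, so it can switch variables for which no bound is known. All proofs are in the appendix.

## 4 The role of the quadratic objective

**Theorem 2.** *For all $n,m$ one can construct, in time polynomial in $n+m$, a plain LP whose parameters are the entries of $Q\in\mathbb R^{n\times n}$, $A\in\mathbb R^{m\times n}$, $b$ and $c$, with the following property. Whenever $Q\succeq0$ and (2) has an optimum, the LP is feasible, all its feasible points have the same output $z$, and $z$ is optimal for (2).*

Thus one call to an LP solver solves a convex QP exactly, with no arithmetic on the data before or after the call.

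To apply Theorem 1, we need an algorithm for QP that solves polynomially many LPs regardless of the data. Its iterates must also have short descriptions by linear systems in the original data. A bound on arithmetic operations alone would not suffice, as Theorem 4 shows. Our algorithm remembers only basic solutions, and its analysis rests on the fact that the minors of a real matrix have few doubly exponential scales.

## 5 The role of depth

### 5.1 Flattening a network

**Theorem 3.** *There is an absolute constant $C$ such that every LP/QP network of size $s$ and multiplicative depth $\Delta$ is computed, on its whole domain, by one plain LP of size at most*

$$s^{C}\,(Cs/\Delta)^{\Delta}.$$

*In particular, if hidden values occur only in right-hand sides and linear costs, the size is polynomial at every depth.*

The LP depends only on the architecture. All matrices of the network may be trainable, and they may also depend on the input.

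### 5.2 A matching lower bound

**Theorem 4.** *For $k\ge2$ and $\Delta\ge1$, the function $x^{k^\Delta}$ on $[0,1]$ is computed by an LP network of multiplicative depth $\Delta$ and size $O(k\Delta)$. Every LP/QP network of multiplicative depth $\Delta'$ that computes it, with any real weights, has size $\Omega(\Delta'k^{\Delta/\Delta'})$.*

Taking $\Delta'=1$ shows that a single layer can need size $(cs/\Delta)^\Delta$, for an absolute $c>0$. So Theorem 3 is optimal up to the constant in the base and the polynomial factor. Algebraic degree accounts for the worst-case advantage of depth.

## 6 Definability and curvature

A polyhedral cone has finitely many extreme rays, so the choice of a ray carries finitely many bits. A curved cone has a continuum of extreme rays, and one ray can carry a real number. This suggests that Theorem 4 is a property of polyhedra.

Let $K$ be a closed, pointed convex cone with nonempty interior. A *$K$-layer* is a node

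$$\min_z\ c^\top z\quad\text{s.t.}\quad Az-b\in\mathcal K,$$

where $\mathcal K$ is a product of copies of $\mathbb R_+$, $K$ and the dual cone $K^*$. Networks are defined as before. On their domain we also require, at every node, that the dual optimum is attained and equals the primal optimum.

**Theorem 5.** *Let $K$ be definable in an o-minimal expansion of the real field.*

*(a) If $K$ is not polyhedral, every network of $K$-layers of size $s$, with at most $r$ outputs per node, is computed on its domain by one $K$-layer of size $O_K(rs)\le O_K(s^2)$.*

*(b) If $K$ is polyhedral, some networks of size $s$ require a single layer of size $2^{\Omega(s)}$.*

Part (a) covers second-order, exponential and power cones, and semidefinite cones of fixed order. Arithmetic and sign gates are LP nodes of constant size. Hence, for each such cone, every circuit of $T$ real arithmetic operations and exact comparisons is one layer of size $O(T)$.

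## 7 Conclusion

Up to polynomial factors, one LP can branch as often as a deep network and can minimize convex quadratics. It cannot cheaply repeat the multiplication of hidden values, and any tame curved cone removes that limitation.

These are statements about expressivity. Our programs are degenerate, their auxiliary variables can be large, and the exponent in Theorem 2 has not been optimized. We leave open whether, for arbitrary fixed real $Q$ and $A$, Theorem 2 holds with $b$ and $c$ confined to the right-hand side of the LP.

# Appendix

## A Proofs for "Branching through the lens of extreme rays"

### A.1 Proof of Theorem 1

The construction does not depend on the value of $p$. To verify it, fix $p$ and let $\sigma_e$ be the value of gate $e$. Give each gate two variables $g_e^0,g_e^1\ge0$. We add homogeneous constraints gate by gate and maintain two invariants:

- **(I1)** Every solution has $g_e^{1-\sigma_e}=0$ for all gates processed so far.
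- **(I2)** Some solution has $g_e^{\sigma_e}>0$ for all these gates.

By homogeneity, the positive entries in (I2) can be made arbitrarily large.

*Boolean gates.* For the constant $1$, impose $g_e^0=0$. For the negation of gate $a$, impose $g_e^1\le g_a^0$ and $g_e^0\le g_a^1$. For the conjunction of distinct gates $a,a'$, impose

$$g_e^1\le g_a^1,\qquad g_e^1\le g_{a'}^1,\qquad g_e^0\le g_a^0+g_{a'}^0.$$

Both invariants persist.

*Switches.* To multiply a variable $w$ by the bit of an earlier gate $a$, introduce $y$ with

$$|y|\le g_a^1,\qquad |w-y|\le g_a^0. \tag{3}$$

By (I1), these constraints force $y=\sigma_aw$. Conversely, $y=\sigma_aw$ satisfies them once $g_a^{\sigma_a}\ge|w|$.

*Tests.* For a test $Aw\ge b$, introduce new vectors $w,v$ and impose

$$Aw\ge g_e^1\,b,\qquad v\ge0,\qquad A^\top v=0,\qquad b^\top v=g_e^0. \tag{4}$$

Expand the entries into terms, and use a separate copy of (3) for each product of a bit and a variable.

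If $g_e^1>0$, the tested system is feasible. If $g_e^0>0$, it is infeasible. This gives (I1). By Farkas' lemma, (4) has a solution with $g_e^{\sigma_e}=1$. Fix one, and scale the earlier solution from (I2) until all new copies of (3) hold. This gives (I2).

*Output.* Append the last switched system as $Aw\ge tb$, $t=1$, again using (3). By (I1), every feasible point has the right output. By (I2) and scaling, a feasible point exists. Each gate, row, variable and term costs $O(1)$, and all coefficients are $0$, $\pm1$ or $\pm p_k$. ∎

### A.2 Programming LP circuits

A *query algorithm* is a deterministic Turing machine that does not see $p$. It may write down a plain linear system and be told whether that system is feasible at $p$.

If the machine takes at most $T$ steps, its output bits are computed by an LP circuit of size polynomial in $T+N$. Use the standard circuit simulation of a Turing machine. Answer each query by a test that has a switch for every possible position, sign and symbol of a coefficient.

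A query algorithm handles real numbers through their names. A *name* of $a$, at the given $p$, is a plain system of homogeneous equations whose solution set projects, in two designated variables, onto the line $t'=at$. We use four rules.

- **(N1)** The numbers $0,\pm1,p_k$ have names of constant size. Sums and products are named by connecting names in parallel and in series. The reciprocal of a nonzero number is named by exchanging $t$ and $t'$. Sizes add, up to a constant.
- **(N2)** A linear system with named coefficients can be queried. Replace each product of a coefficient and a variable by a copy of the name. In particular, named numbers can be compared.
- **(N3)** Suppose a solvable system of equations with named coefficients determines an unknown uniquely. Multiplying the right-hand side by $t$ gives a name of that unknown. Its size is linear in the total size of the system and its names.
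- **(N4)** For a solvable standard-form LP with named coefficients, one can find and name an optimal vertex. Query its primal-dual optimality system, and force primal variables to zero one at a time whenever feasibility is preserved. The remaining face has a vertex, whose support must be exactly the remaining variables. Now apply (N3) to the primal equations.

Any feasible system can be put in standard form. We call a solution obtained from (N4) *basic*.

Names keep polynomial size under a bounded number of nested stages, where each stage is a formula of polynomial size or a use of (N3) or (N4). The algorithm below keeps this nesting bounded.

## B Proofs for "The role of the quadratic objective"

### B.1 Bottleneck problems

**Lemma 1 (few scales).** *Let $P_j,Q_j$, for $j\in[J]$, be integer polynomials in $N$ variables, each of degree at most $D$ and with absolute coefficient sum at most $H$. Suppose that at some real point the ratios $\rho_j=P_j/Q_j$ are defined and satisfy $\rho_1\ge2$ and $\rho_{j+1}\ge\rho_j^2$. Then*

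$$2^J\le(JD+1)^N\,(J+2+J\log_2H).$$

*Proof.* By induction, $\rho_j\ge2\prod_{i<j}\rho_i$. List the products $\prod_{j\in S}\rho_j$ in the binary order of $S\subseteq[J]$. Each is at least twice its predecessor, so these $2^J$ numbers have distinct subset sums. Therefore the polynomials

$$\prod_{j\in S}P_j\prod_{j\notin S}Q_j,\qquad S\subseteq[J],$$

have $2^{2^J}$ distinct subset sums. Each sum is specified by at most $(JD+1)^N$ integer coefficients of absolute value at most $2^JH^J$. Count the possibilities and take logarithms. ∎

**Lemma 2 (bottleneck search).** *Let $\Omega=\{v\in\mathbb R_+^k:Gv\ge g\}$ be nonempty, with named data. Let $\varphi_j:[0,\infty)\to[0,\infty]$ be nondecreasing, and put $\Phi(v)=\max_j\varphi_j(v_j)$. A polynomial-time query algorithm that can compare values of the $\varphi_j$ at named arguments finds and names a point $\hat v\in\Omega$ with*

$$\Phi(\hat v/2k)\le\Phi(v)\quad\text{for all }v\in\Omega.$$

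*Proof.* Define

$$\Omega^*=\{(a,y)\ge0:\ G^\top y\le a,\ g^\top y=1\}.$$

For $(a,y)\in\Omega^*$ and $v\in\Omega$ we have $a^\top v\ge1$.

The algorithm maintains numbers $r_j\ge\alpha_j\ge0$, initially zero. Put $\beta_j=r_j^2/\alpha_j$, with $\beta_j=0$ when $r_j=0$. Each iteration asks whether $\Omega$ contains a point $v\le2k\beta$.

- **Reset.** If it does, record a basic such point. Choose $j$ maximizing $\varphi_j(\beta_j)$ and set $\alpha_j\leftarrow r_j$.
- **Advance.** If it does not, minimize $a^\top\beta$ over $\Omega^*$. By Farkas' lemma an optimal vertex has $a^\top\beta<1/(2k)$. Among the indices with $a_j>0$, choose one minimizing $\varphi_j(1/(ka_j))$. Set $r_j\leftarrow1/(ka_j)$, which exceeds $2\beta_j$. If $\alpha_j=0$, also set $\alpha_j\leftarrow r_j$.

After each iteration, stop if some recorded point $\hat v$ satisfies $\Phi(\hat v/2k)\le\Phi(r)$.

*Correctness.* In an advance, every $v\in\Omega$ has an index $i$ with $a_iv_i\ge1/k$. By the choice of $j$, the new $r_j$ satisfies $\varphi_j(r_j)\le\Phi(v)$. Hence $\Phi(r)\le\Phi(v)$ throughout.

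*Number of iterations.* Let $N'$ be the number of entries in the augmented standard-form matrix of $\Omega^*$. By Cramer's rule, the ratio of two positive values of $r_j$ is a quotient of products of two minors of this fixed matrix. Apply Lemma 1 with $D=2N'$ and $H=(N'!)^2$. A sequence of such ratios that starts at $2$ or more, and at least squares at each step, has length at most some $J=O(N'\log N')$.

Fix $j$ and disregard the final iteration. While $\alpha_j>0$ is unchanged, an advance replaces $\rho=r_j/\alpha_j\ge1$ by more than $2\rho^2$. So there are at most $J$ such advances.

A reset of $j$ records a point with $\Phi(v/2k)\le\varphi_j(\beta_j)$. From then on $r_j$ stays below this value of $\beta_j$, since otherwise the algorithm stops. In particular $r_j>\alpha_j>0$ just before the reset. So an advance has occurred since $\alpha_j$ was last set, and the reset more than doubles $\alpha_j$.

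Let $\alpha^{(1)}<\dots<\alpha^{(R)}$ be the successive positive values of $\alpha_j$. The preceding paragraph gives $\alpha^{(R)}<(\alpha^{(i+1)})^2/\alpha^{(i)}$, that is,

$$\frac{\alpha^{(R)}}{\alpha^{(i)}}>\left(\frac{\alpha^{(R)}}{\alpha^{(i+1)}}\right)^2.$$

Reading these ratios backwards from $i=R-1$ gives $R-1\le J$. In total there are at most $k(J+1)^2+1$ iterations.

*Names.* Every positive $r_j$ and $\alpha_j$ is named directly from a vertex of the fixed polyhedron $\Omega^*$. So names do not grow from one iteration to the next. ∎

We use the lemma in the following form. Take a nonempty polyhedron in a nonnegative orthant and a list of *costs* $\varphi_j(|f_j(v)|)$, with $f_j$ affine. Suppose the number of variables plus costs is at most $9n$, and put $\chi=18n$. Add a variable bounding each $|f_j|$, and give the original variables cost zero. Lemma 2 then returns a feasible $\hat v$ with

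$$\max_j\varphi_j(|f_j(\hat v)|/\chi)\le\max_j\varphi_j(|f_j(v)|)\quad\text{for every feasible }v. \tag{5}$$

### B.2 Monotone complementarity

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$ be named, with $M+M^\top\succeq0$. Write $w=(\xi,\eta)\in\mathbb R^{2n}$. Pair $\xi_j$ with $\eta_j$, and let $\bar i$ denote the partner of $i\in[2n]$. Define

$$\mathcal A=\{w:\eta=M\xi+q\},\qquad \mathcal P=\mathcal A\cap\mathbb R_+^{2n},$$

$$\operatorname{gap}(w)=\xi^\top\eta,\qquad B(w,w')=\sum_{i=1}^{2n}w_iw'_{\bar i}.$$

A *solution* is a point of $\mathcal P$ with gap zero. Assume that one exists, and fix a solution $w^*$ for the analysis.

For directions $h$ of $\mathcal A$, symmetric Gaussian elimination on $(M+M^\top)/2$ gives

$$\operatorname{gap}(h)=\sum_{j=1}^nd_j\ell_j(h)^2,\qquad d_j\ge0,$$

with linear forms $\ell_j$. The coefficients are entries of Schur complements and their quotients, so (N3) and (N1) give them names of polynomial size. In particular the gap is convex on $\mathcal A$. For $w,w'\in\mathcal P$,

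$$B(w,w')+\operatorname{gap}(w-w')=\operatorname{gap}(w)+\operatorname{gap}(w'), \tag{6}$$

and both terms on the left are nonnegative.

For $\nu>0$ put

$$L(\nu)=\{w\in\mathcal P:\operatorname{gap}(w)\le\nu\},\qquad m_i(\nu)=\sup_{w\in L(\nu)}w_i.$$

The set $L(\nu)$ is convex. Contracting towards $w^*$ by a factor $t\ge1$ shows that

$$m_i(t\nu)\le t\,m_i(\nu). \tag{7}$$

Call $i$ *free at $\nu$* if some $w\in L(\nu)$ has $w_i\ge4nw_i^*$, and *trapped* otherwise. A trapped index has $w_i^*>0$ and $m_i(\nu)\le4nw_i^*$. It stays trapped as $\nu$ decreases. At most $n$ indices can be trapped. Finally, set

$$\gamma=5n\chi,\qquad \Lambda=4n\gamma^2,\qquad \Gamma=12n\chi^2\Lambda.$$

**Lemma 3 (rounding).** *From a named $y\in\mathcal P$, a polynomial-time query algorithm finds $w\in\mathcal P$ with $\operatorname{gap}(w)\le\operatorname{gap}(y)$. The name of $w$ has size polynomial in the names of $M$ and $q$, independently of $y$.*

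*Proof.* Let $Z$ be the zero set of $y$. Consider the convex quadratic $\operatorname{gap}(w)=\xi^\top M\xi+q^\top\xi$ on $\mathcal A_Z=\{w\in\mathcal A:w_Z=0\}$.

If it has a minimizer, obtain one, $\hat w$, from a basic solution of the stationarity equations. Return $\hat w$ if it is nonnegative. Otherwise move $y$ towards $\hat w$ as far as $\mathcal P$ allows.

If it has no minimizer, $\mathcal A_Z$ has a direction $h=(h',Mh')$ with $(M+M^\top)h'=0$ and $q^\top h'=-1$. Take a basic such $h$ and move along it as far as $\mathcal P$ allows. The move is finite, because the gap decreases linearly and is nonnegative on $\mathcal P$.

Repeat with the new $y$. Each move enlarges $Z$ without increasing the gap, so there are at most $2n$ moves. The returned point is named from $M$, $q$ and index sets alone.

To name the intermediate points, use homogeneous coordinates $Y_0=(y,1)$ and $Y_{k+1}=Y_k+t_kH_k$. Here $H_k$ is $(\hat w,1)$ or $(h,0)$. The number $t_k$ is determined by $(Y_{k+1})_i=0$ for a blocking coordinate $i$, which has $(H_k)_i<0$. Together these equations form one triangular linear system, and (N3) applies to it. ∎

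**Lemma 4 (three steps).** *Let $w\in\mathcal P$ be named, with gap $\mu>0$. Polynomial-time query algorithms perform the following tasks.*

*(a) Short step: find a point of $\mathcal P$ with gap at most $\bigl(1-\frac1{4n\chi^2}\bigr)\mu$.*

*(b) Estimate: find $u_i\in[0,\infty]$ with $m_i(\mu)\le u_i\le\gamma m_i(\mu)$. A finite $u_i$ is given by a name of its square.*

*(c) Long step: given $U\subseteq[2n]$ and such finite numbers $u_i$ for $i\in U$, return a point $y\in\mathcal P$ or return nothing. Suppose that $\nu>0$, which is not given to the algorithm, satisfies*

$$\text{every }i\notin U\text{ is free at }\nu,\qquad m_i(\nu)\le u_i\le\Lambda m_i(\nu)\ \text{ for all }i\in U. \tag{8}$$

*Then a point is returned, and $\operatorname{gap}(y)\le\Gamma\nu$.*

*Proof.* Each part applies (5). Costs that contain square roots are compared through their squares.

(a) Use the polyhedron $\{y\in\mathcal P:B(w,y)\le\mu\}$ and the costs $d_j\ell_j(y-w)^2$. By (6), $w^*$ is feasible and its costs are at most $\mu$. The output $y$ therefore has $\operatorname{gap}(y-w)\le n\chi^2\mu$. Since $B(w,y-w)\le-\mu$,

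$$\operatorname{gap}(w+t(y-w))\le(1-t+n\chi^2t^2)\mu\qquad(0\le t\le1).$$

Take $t=1/(2n\chi^2)$.

(b) Use the polyhedron of pairs $(y,\tau)\ge0$, with $y=(\xi,\eta)$, such that $\eta=M\xi+\tau q$ and $y_i=1$. If it is empty, coordinate $i$ vanishes on $\mathcal P$, and we set $u_i=0$. Otherwise use the costs

$$\tau,\qquad \frac{B(w,y)}{2\mu},\qquad \sqrt{\frac{d_j}{2\mu}}\,|\ell_j(y-\tau w)|.$$

Let $\psi$ be their maximum at the output $(y,\tau)$. Set $u_i=\chi/\psi$, which is infinite if $\psi=0$.

If $w'\in L(\mu)$ has $w'_i>0$, then $(w',1)/w'_i$ is feasible, and by (6) its costs are at most $1/w'_i$. Thus $\psi\le\chi/w'_i$, which proves $u_i\ge m_i(\mu)$.

Conversely, take $\delta>\psi$ and put $h=(y-\tau w)/\delta$. Since $\tau<\delta$, the point $w+h$ lies in $\mathcal P$, and its $i$th coordinate is at least $1/\delta$. Its gap is

$$\mu+B(w,h)+\operatorname{gap}(h)\le\mu+2\mu+2n\mu\le5n\mu.$$

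By (7), $m_i(\mu)\ge1/(5n\delta)$. Letting $\delta$ decrease to $\psi$ gives $u_i\le\gamma m_i(\mu)$.

(c) Use the polyhedron

$$\{(y,y')\in\mathcal P\times\mathcal P:\ y'_i\ge2y_i\text{ for }i\notin U\},$$

and return nothing if it is empty. There are three kinds of costs:

- $d_j\ell_j(y'-y)^2$, for each $j$;
- $u_i(y_{\bar i}+y'_{\bar i})$, for each $i\in U$;
- zero if $y_i+y'_i\le2u_i$ and infinity otherwise, for each $i\in U$.

Assume (8). For $i\notin U$ choose $w^{(i)}\in L(\nu)$ with $w^{(i)}_i\ge4nw_i^*$, and for $i\in U$ put $w^{(i)}=w^*$. Let $\tilde w\in L(\nu)$ be the average of these $2n$ points. Then $(w^*,\tilde w)$ is feasible.

By (6), its costs of the first kind are at most $\nu$. Also by (6), $m_i(\nu)w'_{\bar i}\le2\nu$ for all $i\in U$ and $w'\in L(\nu)$. So its costs of the second kind are at most $4\Lambda\nu$. Those of the third kind are zero.

By (5), the output $(y,y')$ and its difference $h=y'-y$ therefore satisfy

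$$\operatorname{gap}(h)\le4n\chi^2\Lambda\nu,\qquad (y_i+y'_i)(y_{\bar i}+y'_{\bar i})\le8\chi^2\Lambda\nu\quad(i\in U).$$

If a pair $\{i,\bar i\}$ misses $U$, then $0\le y\le h$ on it, so $y_iy_{\bar i}\le h_ih_{\bar i}$. If it meets $U$, then

$$y_iy_{\bar i}-h_ih_{\bar i}=y'_iy_{\bar i}+y_iy'_{\bar i}-y'_iy'_{\bar i}\le8\chi^2\Lambda\nu.$$

Summing over the $n$ pairs gives $\operatorname{gap}(y)\le12n\chi^2\Lambda\nu=\Gamma\nu$. ∎

**Lemma 5.** *A polynomial-time query algorithm finds $Z\subseteq[2n]$ such that exactly one point satisfies $\eta=M\xi+q$ and $w_Z=0$, and this point is a solution.*

*Proof.* Start at a basic point $w\in\mathcal P$. Round by Lemma 3 after every update, and stop as soon as the gap is zero.

The algorithm works in *epochs*. An epoch begins by computing estimates $u$ at the current gap $\mu_0$ and setting $U=\{i:u_i<\infty\}$. It then performs $2n+1$ rounds of the following steps.

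1. Take a long step with $(U,u)$, and accept its result if the gap decreases.
2. Take short steps until the gap is less than $1/\Gamma$ times its value after step 1. This needs $O(n^3\log(2n))$ steps.
3. Compute estimates $u'$ at the current gap. Delete from $U$ every $i$ with $u'_i<u_i/(4n\gamma)$.

We claim that each completed epoch traps a new index. An index trapped at $\mu_0$ has $u_i\le4n\gamma w_i^*$ and always has $u'_i\ge w_i^*$. So it belongs to $U$ throughout the epoch.

Consider a round that ends with gap $\nu>0$. Condition (8) must fail for this $\nu$ and the set $U$ used in step 1. Otherwise step 1 would have reached gap at most $\Gamma\nu$, and step 2 would have ended strictly below $\nu$. Since $m_i(\nu)\le m_i(\mu_0)\le u_i$, there are only two possibilities.

- Some $i\notin U$ is trapped at $\nu$. This index was not trapped at $\mu_0$.
- Some $i\in U$ has $u_i>\Lambda m_i(\nu)$. Then $u'_i<\gamma u_i/\Lambda=u_i/(4n\gamma)$, so $i$ is deleted.

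The second possibility occurs in at most $2n$ rounds, which proves the claim. Hence the algorithm stops within $n+1$ epochs.

Let $w$ be the solution found. Every point of $\mathcal P$ that vanishes wherever $w$ does is also a solution. Take a vertex of this face by (N4), and return its zero set $Z$.

Between steps, the algorithm needs only counters, the set $U$ and two basic or rounded points: the current one and the one that began the epoch. Their names have size bounded by a fixed polynomial. All other numbers are obtained from them in a bounded number of stages. The total running time is therefore polynomial. ∎

### B.3 Proof of Theorem 2

Write $z=z^+-z^-$ and $\xi=(z^+,z^-,\lambda)$. The optimality conditions of (2) form the complementarity problem with

$$M=\begin{pmatrix}Q&-Q&-A^\top\\-Q&Q&A^\top\\A&-A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-c\\-b\end{pmatrix}. \tag{9}$$

Here $\xi^\top M\xi=z^\top Qz\ge0$, and a solution exists because (2) has an optimum.

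By Lemma 5 and Section A.2, an LP circuit of polynomial size computes the bits $\sigma_i=\mathbf 1[i\in Z]$. End it with the switched system

$$\eta=M\xi+q,\qquad \sigma_iw_i=0\ \text{ for all }i,\qquad z=z^+-z^-.$$

Now apply Theorem 1. Every conversion can be carried out in polynomial time from the dimensions alone. ∎

## C Proofs for "The role of depth"

### C.1 Proof of Theorem 3

Let $s_l\ge1$ be the total size of the nodes at level $l$, so that $\sum_{l=1}^\Delta s_l=s$. Levels do not decrease along edges, and no edge within a level is multiplicative.

*One level.* Fix $l$, and temporarily regard the outputs of lower levels as parameters. For every node $v$ at level $l$, form $M_v$ and $q_v$ as in (9). The matrix $M_v$ depends only on parameters. The vector $q_v$ is affine in the outputs of earlier nodes at this level.

Let $q_v(t)$ be $q_v$ with its constant part multiplied by a variable $t$, and with those earlier outputs written in terms of the variables of their nodes. Define the switched system

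$$\mathcal T_l:\qquad \eta_v=M_v\xi_v+q_v(t),\qquad \sigma_{v,i}w_{v,i}=0\qquad\text{for all }v\text{ at level }l\text{ and all }i.$$

Split each product of two parameters with an auxiliary variable. Then $\mathcal T_l$ has size $O(s_l)$.

Suppose the bits of each node describe a set $Z_v$ as in Lemma 5. By induction along the nodes, $\mathcal T_l$ has exactly one solution for each real $t$, and its outputs are $t$ times the true outputs. The same holds for every initial segment of the nodes.

A query algorithm can therefore find the bits one node at a time. The part of $\mathcal T_l$ already determined names each earlier output with size $O(s_l)$, however deep the level is. So the data of the next node have names of polynomial size, and Lemma 5 applies. This gives an LP circuit of size $s^{O(1)}$ for all bits of level $l$.

*Joining the levels.* In the tests of this circuit and in $\mathcal T_l$, some coefficients are outputs $y$ of a lower level $j$. Replace each product of $y$ with a variable $t$ by a fresh copy of $\mathcal T_j$, and continue recursively. A constant term is handled by a variable fixed to $1$, and a switched term by first introducing a variable for the product with the bit.

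All copies share the bits already computed for level $j$. The circuit that finds these bits is never copied.

Let $R_l$ be the largest size of $\mathcal T_1,\dots,\mathcal T_l$ after substitution, with $R_0=1$. Then $R_l\le C_0s_lR_{l-1}$ for an absolute constant $C_0\ge1$. By the inequality of arithmetic and geometric means,

$$R_\Delta\le\prod_{l=1}^\Delta C_0s_l\le(C_0s/\Delta)^\Delta.$$

The combined circuit has size $s^{O(1)}R_\Delta$. End it with the system for the level of the last node, with $t=1$, and apply Theorem 1. ∎

### C.2 Proof of Theorem 4

The equations $z_1=y$ and $z_{j+1}=yz_j$, for $j<k$, define an LP node of size $O(k)$ with output $y^k$. A chain of $\Delta$ such nodes computes $x^{k^\Delta}$ and has multiplicative depth $\Delta$.

Now take any network for this function, with size $s'$, multiplicative depth $\Delta'$ and level sizes $s_l$. For each $x$, choose sets $Z_v$ as in Lemma 5. For each level, choose a nonsingular square subsystem of $\mathcal T_l$ at $t=1$ that determines all its unknowns. There are finitely many choices, so one choice works for infinitely many $x$. Restrict attention to these $x$.

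Suppose that $x$ and all outputs below level $l$ are ratios of polynomials of degree at most $\delta_{l-1}$, with a common nonvanishing denominator. Initially $\delta_0=1$. After clearing denominators, the subsystem for level $l$ has order $O(s_l)$ and entries of degree $O(\delta_{l-1})$. Cramer's rule extends the representation to level $l$, with $\delta_l\le C_1s_l\delta_{l-1}$ for an absolute constant $C_1$.

A rational function that agrees with $x^{k^\Delta}$ at infinitely many points equals it. Therefore

$$k^\Delta\le\prod_{l=1}^{\Delta'}C_1s_l\le(C_1s'/\Delta')^{\Delta'},$$

which is the stated bound. ∎

## D Proofs for "Definability and curvature"

### D.1 Proof of Theorem 5(a)

*A curved section.* Let $S$ be a compact base of $K$. Every definable set is a finite union of connected $C^2$ strata (van den Dries and Miller 1996). In the boundary of $S$, the strata of top dimension are relatively open, and their union is dense.

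If all of them had vanishing second fundamental form, each would lie in a supporting hyperplane. Finitely many supporting hyperplanes would then cover the boundary, and $S$ would be a polytope. So near some point the boundary is a $C^2$ hypersurface with nonzero curvature in some tangent direction.

Cut $S$ by the plane through this point that contains this direction and an interior point of $S$. In suitable affine coordinates $(a,v)$, the lower boundary of the section contains the graph of a function $F$ with $F''>0$ on a neighborhood of $[-1,1]$.

Let $K_0\subset\mathbb R^3$ be the cone generated by the vectors $(1,a,v)$ over the section. It is the intersection of $K$ with a subspace meeting the interior of $K$. Hence $K_0^*$ is a linear image of $K^*$ (Rockafellar 1970, §16), and membership in either $K_0$ or $K_0^*$ costs $O_K(1)$.

Nonzero vectors of $K_0$ have positive first coordinate. For $|a|\le1$, the vector

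$$e(a)=(1,a,F(a))$$

spans an extreme ray of $K_0$. The tangent line at that point gives

$$e^*(a)=(aF'(a)-F(a),\,-F'(a),\,1)\in K_0^*,\qquad e^*(a)^\top e(a)=0.$$

*Tokens and multipliers.* We build a homogeneous conic system. A *token* for $a\in[-1,1]$ is a triple of variables that lies on the ray $\mathbb R_+e(a)$ in every solution. We maintain the invariant that some solution makes all tokens nonzero.

A *multiplier* for $y\in\mathbb R$ is a set of homogeneous constraints on two variables $t,t'$, new private variables and existing tokens. It must force $t'=yt$. It must also be satisfiable for any given $t$ at every sufficiently large multiple of that solution. Parameters have multipliers of constant size, and multipliers combine under sums, products and reciprocals as in (N1).

A token $g$ for $a$ gives a multiplier of size $O_K(1)$:

$$g^+,\ g^-,\ g-g^+,\ g-g^-\in K_0,\qquad t=g_1^+-g_1^-,\qquad t'=g_2^+-g_2^-.$$

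Because the ray is extreme, $g^+$ and $g^-$ lie on it, so $t'=at$. Every $t$ with $|t|\le g_1$ is attainable.

Conversely, two copies of a multiplier for $a\in[-1,1]$ give a token:

$$g\in K_0,\quad h\in K_0^*,\quad g_2=ag_1,\quad h_3=g_1,\quad h_1+ah_2+g_3\le0.$$

If $g_1=0$, then $g=0$. Otherwise $g\in K_0$ gives $g_3\ge g_1F(a)$, while $h^\top e(a)\ge0$ gives $g_3\le g_1F(a)$. Thus $g=g_1e(a)$. The choice $g=e(a)$, $h=e^*(a)$ is feasible after scaling the earlier solution, so the invariant persists.

For an arbitrary $y\in\mathbb R$, a bounded number of copies of its multiplier give tokens for

$$a=\frac1{1+y^2},\qquad a'=\frac y{1+y^2}.$$

Since $y=a'/a$, the number $y$ from then on has a multiplier of size $O_K(1)$.

*One node.* Process the nodes in order. Consider a node of size $s_v$, and suppose that all earlier outputs have multipliers of size $O_K(1)$. Then the homogeneous optimality system

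$$t\ge0,\quad Az-tb\in\mathcal K,\quad \lambda\in\mathcal K^*,\quad A^\top\lambda=tc,\quad c^\top z\le b^\top\lambda$$

can be written with size $O_K(s_v)$. By strong duality it is solvable for every $t\ge0$.

If $t>0$, then $z/t$ is optimal by weak duality, so each output coordinate is $t$ times its true value. If $t=0$, adding the solution to one with $t=1$ gives another with $t=1$, so its output coordinates are zero. The difference of two copies of this system is therefore a multiplier for any chosen output.

Convert each of the at most $r$ outputs into tokens, at total cost $O_K(rs_v)$. Summing over the nodes gives $O_K(rs)$. Finally, apply the multipliers of the last outputs to $t=1$ and take the objective to be zero. The resulting $K$-layer is feasible and forces the correct outputs. The zero dual vector shows that it also satisfies strong duality. ∎

### D.2 Proof of Theorem 5(b)

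If $K$ is polyhedral, so is $K^*$. A $K$-layer of size $S$ is then an LP node of size $O_K(S)$, with finitely many real constants. Every LP network is a network of $K$-layers. Theorem 4 with $k=2$ and $\Delta'=1$ gives networks of size $O(\Delta)$ for which $S=\Omega_K(2^\Delta)$. ∎
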